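# A Short Proof of the Linear Description of Monotone Partitioning Symresacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Hojny's complete linear description of partitioning symresacks of monotone permutations without fixed points. The proof rounds a vertex of the proposed system to a binary point at which all active constraints remain active. The same idea yields descriptions of packing and partitioning symresacks by linearly many inequalities with coefficients in $\{0,\pm1\}$ for every permutation without fixed points, monotone or not. We also reprove the description of covering symresacks of monotone and ordered permutations, as well as the cubic bound for optimizing over cardinality constrained symresacks.

## 1. Introduction

If a coordinate permutation $\gamma$ is a symmetry of a binary program, one may restrict the search to solutions $x$ that are lexicographically at least as large as $\gamma(x)$. Hojny and Pfetsch [3] call the convex hull of all binary vectors with this property a *symresack*. Many programs also require at most one, exactly one, or at least one 1-entry on each cycle of $\gamma$. Hojny [2] added these requirements to the definition and obtained *packing*, *partitioning*, and *covering symresacks*.

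The main polyhedral result of [2], Theorem 15, is a complete linear description of partitioning symresacks of monotone permutations without fixed points. Its proof adapts the technique that Kaibel and Pfetsch [5] used for partitioning orbitopes. It analyzes reduced bases in nine claims and perturbs a fractional vertex in four steps. For orbitopes, Faenza and Kaibel [1] found a simpler proof via extended formulations, and Kaibel and Loos [4] used extended formulations to describe orbisacks. For partitioning symresacks, we are not aware of a proof other than the original one.

**Contribution and Outline.** After fixing notation (Section 2), we prove Theorem 15 of [2] by a single rounding step (Section 3, Theorem 5). Given a vertex, we select its first positive entry and, on every other cycle, its last positive entry. The resulting binary vector satisfies all active constraints with equality, so it is the vertex itself.

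A slightly modified selection rule describes packing and partitioning symresacks of all permutations without fixed points (Theorem 6). This includes the monotone packing case, which is derived in [2] by a projection argument. For these two families, it also removes the monotonicity assumption, a problem raised in [2, Section 7].

Rounding also works for covering symresacks of monotone and ordered permutations (Section 4). There it replaces an extended formulation, a proof of total dual integrality, and a Fourier–Motzkin elimination. Finally, we recover the cubic complexity bounds of [2] from one acyclic digraph (Section 5). No result of [2] is used without proof.

## 2. Cardinality Constrained Symresacks

Let $\mathcal S_n$ be the group of permutations of $[n]=\{1,\dots,n\}$, and let $[0]=\varnothing$. For $x\in\mathbb R^n$ and $I\subseteq[n]$, we write $x(I)=\sum_{i\in I}x_i$ and $\operatorname{supp}(x)=\{i: x_i\ne0\}$. A permutation $\gamma\in\mathcal S_n$ acts on vectors by $\gamma(x)_i=x_{\gamma^{-1}(i)}$. We write $x\succeq y$ if $x=y$ or if $x_i>y_i$ at the first position $i$ where the vectors differ.

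The cycles of $\gamma$, including those of length 1, partition $[n]$ into sets $Z_1,\dots,Z_q$. We put $\check z_\ell=\min Z_\ell$ and $\hat z_\ell=\max Z_\ell$.

**Definition 1** ([2]). For $k\in\mathbb Z_+^q$ and ${\sim}\in\{\le,=,\ge\}$, let
$$
\mathrm P_\gamma^{\sim k}=\operatorname{conv}\{x\in\{0,1\}^n:\ x\succeq\gamma(x),\ x(Z_\ell)\sim k_\ell\text{ for all }\ell\in[q]\}.
$$
For $k=(1,\dots,1)$, these are the *packing*, *partitioning*, and *covering symresacks* $\mathrm P_\gamma^{\le}$, $\mathrm P_\gamma^{=}$, and $\mathrm P_\gamma^{\ge}$.

As in the corresponding sections of [2], we assume in Sections 3 and 4 that $\gamma$ has no fixed points. Then $[n]$ splits into the *ascent points* $\mathcal A=\{i:\gamma(i)>i\}$ and the *descent points* $\mathcal D=\{i:\gamma(i)<i\}$. The permutation is *monotone* if each cycle has exactly one descent point. Both $\hat z_\ell$ and $\gamma^{-1}(\check z_\ell)$ are descent points, so a monotone permutation has $\mathcal D=\{\hat z_1,\dots,\hat z_q\}$ and $\gamma(\hat z_\ell)=\check z_\ell$.

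A constraint is *active* at a point if it holds there with equality. Our linear descriptions rest on the following standard fact.

**Observation 2.** *Let $x$ be a vertex of the polyhedron defined by a finite linear system. If every constraint that is active at $x$ is active at $v\in\mathbb R^n$, then $v=x$.*

Indeed, both points $x\pm\varepsilon(v-x)$ satisfy the system for small $\varepsilon>0$. Note that we need not check whether $v$ satisfies the remaining constraints.

Looking for an integral $v$ of this kind is a classical strategy, familiar from the usual proof of the Birkhoff–von Neumann theorem. The proof in [2] also concludes by constructing a second solution of a system of active constraints. Our contribution is the direct choice of a binary solution.

## 3. Packing and Partitioning Symresacks

We first characterize the binary points of $\mathrm P_\gamma^{\le}$ and $\mathrm P_\gamma^{=}$, as in [2, Lemma 11]. Afterwards, we treat monotone permutations and then general ones.

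**Lemma 3.** *Let $\gamma\in\mathcal S_n$ have no fixed points, and let $x\ne0$ be a binary vector whose support $S$ meets each cycle at most once. Then $x\succeq\gamma(x)$ if and only if $\min S<\gamma(j)$ for every $j\in S\cap\mathcal D$. In this case, $\min S\in\mathcal A$.*

*Proof.* The supports $S$ of $x$ and $\gamma(S)$ of $\gamma(x)$ are disjoint. Hence $x\succeq\gamma(x)$ if and only if $\min S<\gamma(j)$ for all $j\in S$. For an ascent point $j$, this inequality is automatic. For $j=\min S$, it says that $\min S\in\mathcal A$. ∎

For a monotone permutation, the description proposed in [2] is
$$
\begin{aligned}
x_{\hat z_\ell}&\le x([\check z_\ell-1]), &&\ell\in[q], &&\text{(1a)}\\
x(Z_\ell)&=1, &&\ell\in[q], &&\text{(1b)}\\
x_i&\ge0, &&i\in[n]. &&\text{(1c)}
\end{aligned}
$$
Inequalities (1a) are called *ordering constraints*. The next example illustrates the rounding step.

**Example 4.** For $\gamma=(1,4,5)(2,6)(3,7)$, the ordering constraints are $x_5\le0$, $x_6\le x_1$, and $x_7\le x_1+x_2$. All three are active at the solution $x=(\frac13,\frac23,0,\frac23,0,\frac13,1)$. Its first positive entry has index 1, and its last positive entries on the other two cycles have indices 6 and 7. Every constraint active at $x$ is also active at $v=(1,0,0,0,0,1,1)$. Thus $x$ is not a vertex.

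**Theorem 5** ([2, Theorem 15]). *If $\gamma\in\mathcal S_n$ is monotone and has no fixed points, then (1) is a complete linear description of $\mathrm P_\gamma^{=}$.*

*Proof.* By Lemma 3, the binary solutions of (1) are exactly the binary points of $\mathrm P_\gamma^=$. Since (1) defines a polytope, it suffices to show that each vertex $x$ of this polytope is binary.

Let $a=\min\operatorname{supp}(x)$. Select $a$ and, on each cycle not containing $a$, the largest element of $\operatorname{supp}(x)$. Let $v$ be the incidence vector of the selected indices. Then $v$ satisfies (1b), and $v_i=0$ whenever $x_i=0$. Consider an active ordering constraint $x_{\hat z_\ell}=x(I)$, where $I=[\check z_\ell-1]$.

If $a\notin I$, then both sides vanish at $x$, and hence at $v$.

If $a\in I$, then $a\notin Z_\ell$ and $x_{\hat z_\ell}\ge x_a>0$, so $\hat z_\ell$ is selected. No selected index $b\ne a$ lies in $I$. Otherwise, $I$ would contain $a$ as well as the entire support of $x$ on the cycle of $b$, giving $x(I)\ge x_a+1>x_{\hat z_\ell}$. Therefore $v_{\hat z_\ell}=1=v(I)$.

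Every constraint active at $x$ is thus active at $v$, and $x=v$ by Observation 2. ∎

We now drop monotonicity. For $j\in\mathcal D$, let $Z(j)$ be the cycle containing $j$, and define
$$
L_j=\{d\in\mathcal D\cap Z(j):\gamma(d)\le\gamma(j)\},\qquad
R_j=\{i\in\mathcal A\setminus Z(j): i<\gamma(j)\}.
$$
Consider the system
$$
\begin{aligned}
x(L_j)&\le x(R_j), &&j\in\mathcal D, &&\text{(2a)}\\
x(Z_\ell)&\le1, &&\ell\in[q], &&\text{(2b)}\\
x_i&\ge0, &&i\in[n]. &&\text{(2c)}
\end{aligned}
$$

**Theorem 6.** *If $\gamma\in\mathcal S_n$ has no fixed points, then (2) is a complete linear description of $\mathrm P_\gamma^{\le}$. Requiring equality in (2b) gives a complete linear description of $\mathrm P_\gamma^{=}$.*

*Proof.* The second assertion follows from the first by passing to a face.

We begin with the binary solutions. The zero vector satisfies (2) and lies in $\mathrm P_\gamma^\le$. Let $x\ne0$ be a binary vector with support $S$ that satisfies (2b). Since $j\in L_j$, (2a) implies the condition of Lemma 3. Conversely, suppose that $x\succeq\gamma(x)$ and $d\in S\cap L_j$. By Lemma 3, $\min S$ is an ascent point smaller than $\gamma(d)\le\gamma(j)$. It differs from $d$, so it lies outside $Z(j)$. Hence $x(R_j)\ge1=x(L_j)$, and (2a) holds.

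It remains to show that each vertex $x\ne0$ of the polytope (2) is binary. By (2a), $\operatorname{supp}(x)$ contains an ascent point. Let $a$ be the smallest one. Select $a$, and treat each cycle $Z$ not containing $a$ as follows:

1. If $Z\cap\operatorname{supp}(x)$ contains descent points, select the one with the smallest image under $\gamma$.
2. Otherwise, if $x(Z)=1$, select the largest element of $Z\cap\operatorname{supp}(x)$.
3. Otherwise, select nothing.

Let $v$ be the incidence vector of the selected indices. All constraints (2b) and (2c) that are active at $x$ are active at $v$. Now suppose that $x(L_j)=x(R_j)$. If both sides vanish, they also vanish at $v$. So assume that they are positive. Then $R_j$ meets $\operatorname{supp}(x)$, and hence $a<\gamma(j)$.

If $R_j$ contains a selected index $b\ne a$, then $b$ is an ascent point and was selected by Rule 2. In that event, $R_j$ contains the entire support of $x$ on the cycle of $b$, which contributes 1 to $x(R_j)$. We distinguish two cases.

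- If $a\in Z(j)$, then $x(R_j)=x(L_j)\le1-x_a<1$, so no such $b$ exists. As $a$ is the only selected index in $Z(j)$, we get $v(L_j)=0=v(R_j)$.
- If $a\notin Z(j)$, then $a\in R_j$. Such a $b$ would give $x(R_j)\ge1+x_a>x(L_j)$, so $v(R_j)=1$. Since $x(L_j)>0$, Rule 1 gives $v(L_j)=1$.

In both cases the constraint is active at $v$, and Observation 2 yields $x=v$. ∎

If $\gamma$ is monotone and $j=\hat z_\ell$, then $L_j=\{\hat z_\ell\}$ and $R_j=[\check z_\ell-1]\setminus\mathcal D$. In this case, the first assertion of Theorem 6 is exactly [2, Theorem 18].

**Remark 7.** The integer programming formulation in [2] for general permutations uses the weaker inequalities $x_j\le x(\mathcal A\cap[\gamma(j)-1])$, $j\in\mathcal D$. By [2, Remark 16], it has fractional vertices for $\gamma=(1,7,5,3)(2,8,6,4)$. For this permutation, the point with $x_1=x_2=\frac13$, $x_5=x_6=\frac23$, and all other entries 0 satisfies these inequalities and the partitioning constraints. It violates (2a) for $j=5$, which reads $x_3+x_5\le x_2$.

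## 4. Covering Symresacks

A permutation is *ordered* if $\check z_{\ell+1}=\hat z_\ell+1$ for all $\ell\in[q-1]$. If it is also monotone, it acts on each of the consecutive intervals $Z_1,\dots,Z_q$ as a cyclic right shift. We write $m_\ell=|Z_\ell|-1$.

**Theorem 8** ([2, Theorem 25]). *If $\gamma\in\mathcal S_n$ is monotone and ordered and has no fixed points, then a complete linear description of $\mathrm P_\gamma^{\ge}$ is*
$$
\begin{aligned}
-x(Z_\ell)+m_\ell\sum_{r=1}^{\ell}x_{\hat z_r}&\le m_\ell(\ell-1)-1, &&\ell\in[q],\\
-x_i+\sum_{r=1}^{\ell}x_{\hat z_r}&\le\ell-1, &&\ell\in[q],\ i\in Z_\ell\setminus\{\hat z_\ell\},\\
x(Z_\ell)&\ge1, &&\ell\in[q],\\
0\le x_i&\le1, &&i\in[n].
\end{aligned}
$$

*Proof.* Substitute $u_i=1-x_i$, put $s_\ell(u)=\sum_{r=1}^\ell u_{\hat z_r}$, and add the redundant inequalities $u_{\hat z_\ell}\le s_\ell(u)$. The system becomes $u\ge0$ together with
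$$
u(I)\le b\quad\text{(3a)}\qquad\text{and}\qquad u(I)\le b\,s_\ell(u)\quad\text{(3b)}
$$
for each $\ell\in[q]$, where $(I,b)$ ranges over $(Z_\ell,m_\ell)$ and all $(\{i\},1)$ with $i\in Z_\ell$. The point $u=0$ satisfies this system and corresponds to a point of $\mathrm P_\gamma^\ge$. For $u\ne0$, let $Z_p$ be the first cycle on which $u$ does not vanish.

Let $u\ne0$ be binary and satisfy (3a). Then (3b) holds if and only if $u_{\hat z_p}=1$. Moreover, $x$ is constant on the cycles before $Z_p$ and not constant on $Z_p$. Thus $x$ and $\gamma(x)$ first differ at the smallest $i\in Z_p$ with $x_i\ne x_{\hat z_p}$, where $\gamma(x)_i=x_{\hat z_p}$. So $x\succeq\gamma(x)$ is also equivalent to $u_{\hat z_p}=1$ (cf. [2, Lemma 21]), and the system has the correct binary solutions.

Now let $u\ne0$ be a vertex. By (3b), $u_{\hat z_p}=s_p(u)>0$. For $\ell\ge p$, put $\sigma_\ell=\min\{1,s_\ell(u)\}>0$. The scaled restriction $w^\ell=u|_{Z_\ell}/\sigma_\ell$ lies in
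$$
H_\ell=\{w\in[0,1]^{Z_\ell}: w(Z_\ell)\le m_\ell\}.
$$
The vertices of $H_\ell$ are binary, because a non-binary vertex would have exactly one fractional entry and the integral sum $m_\ell$. Write $w^\ell$ as a convex combination of vertices of $H_\ell$ with positive coefficients, and let $v|_{Z_\ell}$ be one of these vertices with the smallest $\hat z_\ell$-entry. Every inequality of $H_\ell$ that is active at $w^\ell$ is then active at $v|_{Z_\ell}$. On the cycles before $Z_p$, set $v=0$.

Since $w^p_{\hat z_p}=1$, we have $v_{\hat z_p}=1$. If $\ell>p$ and $s_\ell(u)\le1$, then $w^\ell_{\hat z_\ell}=u_{\hat z_\ell}/s_\ell(u)<1$, so $v_{\hat z_\ell}=0$. As $s_\ell(u)$ is non-decreasing in $\ell$, it follows that
$$
s_\ell(v)=1\quad\text{whenever }\ell\ge p\text{ and }s_\ell(u)\le1.\tag{4}
$$

Active non-negativity constraints remain active at $v$. So do active constraints (3) with $\ell<p$, because $u$ and $v$ agree on their variables. If a constraint (3) with $\ell\ge p$ is active at $u$, then its right-hand side equals $b\sigma_\ell$, the smaller of the two upper bounds on $u(I)$. Hence $w^\ell(I)=b$, and therefore $v(I)=b$. This settles (3a). In the case of (3b), we also have $s_\ell(u)=\sigma_\ell\le1$, so (4) gives $v(I)=b\,s_\ell(v)$. By Observation 2, $u=v$ is binary. ∎

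## 5. Optimization Complexity and Extended Formulations

We now allow arbitrary permutations and cardinality bounds. A bound $k_\ell>|Z_\ell|$ can either be lowered to $|Z_\ell|$ or makes the polytope empty, so we assume $k_\ell\le|Z_\ell|$.

We keep the strategy of [2, 3], which is to enumerate the first position where $x$ and $\gamma(x)$ differ. As in [2], we then use dynamic programming on each cycle. Walking along the cycle avoids the auxiliary partitions and knapsack subproblems used there.

**Theorem 9.** *Let $\gamma\in\mathcal S_n$, let $k\in\mathbb Z_+^q$ satisfy $k_\ell\le|Z_\ell|$ for all $\ell$, and put $\kappa=1+\max_\ell\min\{k_\ell,|Z_\ell|-k_\ell\}$. For each ${\sim}\in\{\le,=,\ge\}$, a linear function can be optimized over $\mathrm P_\gamma^{\sim k}$ with $\mathcal O(n^2\kappa)$ arithmetic operations, and $\mathrm P_\gamma^{\sim k}$ is a linear image of a polytope with $\mathcal O(n^2\kappa)$ inequalities.*

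*Proof.* For $c\in[n+1]$, the *condition at $i$* requires the pair $(x_{\gamma^{-1}(i)},x_i)$ to have equal entries if $i<c$ and to be $(0,1)$ if $i=c$. It is void if $i>c$. A binary vector satisfies $x\succeq\gamma(x)$ if and only if all conditions hold for some $c$.

Fix $c$ and a cycle $(i_1,\dots,i_m)$ with bound $k_\ell\le m/2$. Take a source, a sink, and nodes $(h,\alpha,\beta,r)$ with $h\in[m]$, $\alpha,\beta\in\{0,1\}$, and $r\in\{0,\dots,k_\ell+1\}$. Such a node records $\alpha=x_{i_1}$, $\beta=x_{i_h}$, and the number $r$ of ones among $x_{i_1},\dots,x_{i_h}$, capped at $k_\ell+1$. Draw arcs

- from the source to $(1,\alpha,\alpha,\alpha)$ for $\alpha\in\{0,1\}$;
- from $(h,\alpha,\beta,r)$ to $(h+1,\alpha,\beta',\min\{r+\beta',k_\ell+1\})$ if $h<m$ and $(\beta,\beta')$ meets the condition at $i_{h+1}$;
- from $(m,\alpha,\beta,r)$ to the sink if $(\beta,\alpha)$ meets the condition at $i_1$ and $r\sim k_\ell$.

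If $k_\ell>m/2$, count zeros instead, using the bound $m-k_\ell$ and the reversed relation. In both cases, the digraph has size $\mathcal O(m\kappa)$, and its source–sink paths encode exactly the admissible assignments on the cycle.

Connect these digraphs in series over all cycles, and then in parallel over all $c$. The result is an acyclic digraph of size $\mathcal O(n^2\kappa)$ whose source–sink paths encode the binary points of $\mathrm P_\gamma^{\sim k}$. The encoding is linear, since $x_i$ is the number of path arcs that assign 1 to index $i$. Optimization is therefore a longest path problem in an acyclic digraph, which takes linear time. Furthermore, by flow decomposition, $\mathrm P_\gamma^{\sim k}$ is a linear image of the polytope of unit source–sink flows, which has one inequality per arc. ∎

Since $\kappa-1\le\min\{\max_\ell k_\ell,\ n-\min_\ell k_\ell\}$, this gives the bounds of [2, Theorems 5 and 6], and in particular the cubic bound.

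## 6. Conclusion

The complete linear descriptions in [2] all follow by rounding a vertex so that its active constraints remain active. For packing and partitioning symresacks, the argument applies to every permutation without fixed points. For covering symresacks, it still requires a monotone and ordered permutation, and we leave the general case open. We have not tested Inequalities (2a) computationally.
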